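# COUPLED BARRIER FUNCTIONS AND THE CONVERGENCE OF THE INTERIOR METHOD FOR CONSTRAINED GAMES

Claude

*Autonomous unpublished manuscript*

**On a product of finite-dimensional convex bodies, we determine how fast a strictly concave-convex $C^1$ barrier may grow if its path is to converge for every continuous concave-convex payoff. The possible orders of growth are exactly the slowly varying ones. Logarithmic growth is possible, but only if the barrier couples the two players. For quasi-concave-convex payoffs, no $C^2$ barrier with definite partial Hessians ensures convergence.**

**I. Introduction.** Hartung [6] solves a zero-sum game $(A,B,f)$ through the saddle points of $f+r_ng$, where $g$ is a barrier function and $r_n\to+0$. He proves that their cluster points are optimal, so that the sequence converges when the game has only one solution. His definition lets $g$ depend on the two strategies jointly, but his examples, the logarithmic barrier of Frisch and the inverse barrier of Carroll, have the separable form $b(y)-a(x)$. We ask whether the unused freedom is worth anything: can a coupling of the players make the method converge without uniqueness?

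Convergence of barrier paths has been studied for convex programs and monotone variational inequalities. It is known under conditions on the problem, such as linearity [1], strict complementarity [9] or analyticity [10], and for strictly convex penalties that stay finite on the boundary [7]. One may also change the method by adding a regularizing term with a second parameter [5]. On the other side, Gilbert, Gonzaga and Karas [4] found oscillating central paths for $C^\infty$ convex data, and Bolte and Pauwels [2] found a divergent path for a linear objective and a continuous Legendre function on a square. We know of no earlier answer for coupled barriers, or for the quasi-concave-convex games of [6].

We work with compact strategy sets of finite dimension and strictly concave-convex $C^1$ barriers. For each such barrier we first describe exactly which points can be cluster points in a concave-convex game with a given solution set. From this we show that a barrier which converges in all continuous concave-convex games must be slowly varying at the boundary, and that every slowly varying order is attained. Thus the logarithmic barrier, which can diverge, is repaired by coupling weights arbitrarily close to 1, while no barrier of Carroll's order of growth is convergent. Finally we show that concavity-convexity is essential. For every $C^2$ barrier with definite partial Hessians, coupled or not, some game satisfies all the hypotheses of Hartung's theorem and produces a divergent sequence.

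**II. The cluster points of the path.** Throughout, $A$ and $B$ are compact convex sets with nonempty interiors in Euclidean spaces of positive dimension. We put $\Omega:=\operatorname{int}A\times\operatorname{int}B$ and write $z=(x,y)$. The player choosing $x$ maximizes.

DEFINITION 1. A *barrier* is a function $g\in C^1(\Omega)$, strictly concave in $x$ and strictly convex in $y$, such that $g(x,y)\to-\infty$ as $x\to\operatorname{bd}A$ for each $y$, and $g(x,y)\to+\infty$ as $y\to\operatorname{bd}B$ for each $x$. It is *separable* if $g(x,y)=b(y)-a(x)$, and *coupled* otherwise.

These are barrier functions in the sense of [6], and Theorem 2 of that paper gives the following.

(H) *Let $f$ be continuous and quasi-concave-convex on $A\times B$, let $r_n\to+0$, and let each $f+r_ng$ be quasi-concave-convex on $\Omega$. Then each $f+r_ng$ has a saddle point $z_n\in\Omega$, and all cluster points of $\{z_n\}$ belong to the set $S(f)$ of saddle points of $f$.*

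The set $S(f)$ is a product of nonempty compact convex sets. If $f$ is continuous and concave-convex, then $f+rg$ has exactly one saddle point $z(r)$ for each $r>0$. We call $z(r)$ the *path*.

DEFINITION 2. A barrier is *convergent* if $\lim_{r\to+0}z(r)$ exists for every continuous concave-convex $f$.

Put $T:=(-\nabla_xg,\nabla_yg)$. For $z,z'\in\Omega$ we have

$$g(x,y')-g(x',y)\ge\langle Tz,z'-z\rangle,\tag{1}$$

with strict inequality if $z\ne z'$. Hence $T$ is strictly monotone. We need three further facts.

(F1) For $(x_0,y_0)\in\Omega$ and $c\in\mathbf R$, the set $\{z\in\Omega\mid g(x_0,y)-g(x,y_0)\le c\}$ is compact. This is immediate from Definition 1.

(F2) As $y\to\operatorname{bd}B$, $g(x,y)\to+\infty$ uniformly for $x$ in compact subsets of $\operatorname{int}A$. Indeed, such a subset lies in the convex hull of finitely many interior points, and $g$ is concave in $x$.

(F3) Let $f$ be continuous and let $f+rg$ have exactly one saddle point $z$. If continuous functions $f_i$ tend uniformly to $f$, then any saddle points $z_i$ of $f_i+rg$ tend to $z$. For the saddle point inequalities place the $z_i$ in one set of the form (F1), and each of their cluster points is a saddle point of $f+rg$.

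DEFINITION 3. Let $S=X\times Y$, where $X\subset A$ and $Y\subset B$ are nonempty, compact and convex. A point $z\in\Omega$ is *admissible* for $S$ if

$$\langle Tz,z'-z\rangle\ge0\qquad\text{for all }z'\in S,$$

and *strictly admissible* if all these inequalities are strict. By $C(S)$ we denote the set of points of $S$ that are limits of admissible points.

Parts (a) and (b) below follow the usual argument for the regularization of monotone problems; cf. Browder [3]. The new part is the converse (c).

THEOREM 1. *Let $g$ be a barrier and let $S$ be as in Definition 3.*

(a) *If $f$ is continuous and concave-convex with $S(f)=S$, then all cluster points of the path, as $r\to+0$, lie in $C(S)$.*

(b) *If $S$ meets $\Omega$, then $C(S)$ is a single point.*

(c) *If $S$ does not meet $\Omega$, there is a concave-convex $f$ of class $C^\infty$ with $S(f)=S$ whose path has every point of $C(S)$ as a cluster point.*

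*Proof.* (i) Let $z=z(r)$ and $z'\in S$, and let $v$ be the value of the game. Put $(x_\tau,y_\tau):=z+\tau(z'-z)$, $0<\tau<1$. Then

$$f(x_\tau,y)\ge(1-\tau)f(z)+\tau v\ge f(x,y_\tau).$$

Since $z$ is a saddle point of $f+rg$, it follows that $g(x,y_\tau)-g(x_\tau,y)\ge0$. Dividing by $\tau$ and letting $\tau\to0$, we see that $z$ is admissible. With (H) this proves (a). The payoff $\operatorname{dist}(y,Y)-\operatorname{dist}(x,X)$ shows that $C(S)$ is never empty.

If $S$ meets $\Omega$, then by (1) and (F1) all admissible points lie in a compact subset of $\Omega$. The points of $C(S)$ are therefore admissible themselves. Two such points satisfy $\langle Tz-Tz',z-z'\rangle\le0$ and so coincide. This proves (b).

(ii) From now on let $S\cap\Omega=\emptyset$. We show that each point of $C(S)$ is a limit of strictly admissible points. The map $T$ is continuous and injective, so by invariance of domain it is a homeomorphism onto an open set. It has at most one zero, and this is at a positive distance from $S$. Let $z$ be admissible with $Tz\ne0$. For small $\lambda>0$ define $z_\lambda$ by $Tz_\lambda=(1-\lambda)Tz$. Then $z_\lambda\to z$ as $\lambda\to0$, and strict monotonicity gives $\langle Tz,z-z_\lambda\rangle>0$. Hence, for $z'\in S$,

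$$\langle Tz_\lambda,z'-z_\lambda\rangle=(1-\lambda)\big[\langle Tz,z'-z\rangle+\langle Tz,z-z_\lambda\rangle\big]>0.$$

(iii) Let $z_0=(x_0,y_0)$ be strictly admissible. We construct a $C^\infty$ function $\Phi$ which is concave-convex on $A\times B$, vanishes near $S$, and satisfies $\nabla(\Phi+g)(z_0)=0$.

Write $Tz_0=(p,q)$. Since $\min_X\langle p,x-x_0\rangle+\min_Y\langle q,y-y_0\rangle>0$, there are $c\ne0$ and $0<\delta<|c|$ such that

$$\xi(x):=c+\langle p,x-x_0\rangle>\delta\ \text{ on }X,\qquad \eta(y):=-c+\langle q,y-y_0\rangle>\delta\ \text{ on }Y.$$

Let $\rho$ be a convex $C^\infty$ function with $\rho(t)=\max(-t,0)$ for $|t|\ge\delta$. Then $\rho(t)\ge\max(-t,0)$ everywhere. Let $M$ be an upper bound for $\rho(\xi)$ on $A$ and for $\rho(\eta)$ on $B$. If $c<0$, put

$$\Phi:=\frac1{|c|}\Big[M\rho(\eta)-\rho(\xi)\big(\eta+\rho(\eta)\big)\Big].$$

This is concave in $x$ because $\eta+\rho(\eta)\ge0$, and convex in $y$ because $M-\rho(\xi)\ge0$. It vanishes near $S$. Near $z_0$ it equals $\xi\eta/|c|$, so $\nabla\Phi(z_0)=(p,-q)=-\nabla g(z_0)$. If $c>0$, the function $-c^{-1}[M\rho(\xi)-\rho(\eta)(\xi+\rho(\xi))]$ has the same properties.

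(iv) Choose affine functions $\xi_k$, $k\in\mathbf N$, positive on $X$, such that at each point of $A\setminus X$ one of them is negative. Choose $\eta_k$ likewise for $Y$. Let $\rho_0$ be convex and $C^\infty$, zero on $[0,\infty)$ and positive elsewhere, and put $\Theta_k:=\rho_0(\eta_k)-\rho_0(\xi_k)$. Let $\{c_k\}\subset C(S)$ have every point of $C(S)$ as a cluster point.

We define $z_k,f_k,r_k,\delta_k$ inductively. By (ii), take a strictly admissible $z_k$ within $1/k$ of $c_k$, so close to $S$ that $f_1,\dots,f_{k-1}$ and $\Theta_k$ vanish near it. Let $\Phi_k$ be given by (iii) for $z_k$, and put $f_k:=\Phi_k+\Theta_k$. Choose $0<r_k<1/k$ with

$$r_k\|f_k\|_{C^k}\le2^{-k}\min(1,\delta_1,\dots,\delta_{k-1}),$$

the norm being taken on a fixed ball around $A\times B$. Now $z_k$ is a critical point, hence the saddle point, of $\sum_{j\le k}r_jf_j+r_kg$. By (F3), choose $\delta_k>0$ so that a continuous change of the payoff by at most $\delta_k$ moves this saddle point by at most $1/k$.

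The function $f:=\sum r_kf_k$ is concave-convex and $C^\infty$, and $|z(r_k)-c_k|\le2/k$. Each $\Phi_k$ and $\Theta_k$ is concave-convex and vanishes near $S$, so it is $\le0$ on $A\times Y$ and $\ge0$ on $X\times B$. Thus $S\subset S(f)$ and the value is 0. The terms $\Theta_k$ give $f<0$ on $(A\setminus X)\times Y$ and $f>0$ on $X\times(B\setminus Y)$. Hence $S(f)=S$. ∎

COROLLARY 1. *A barrier is convergent if and only if every $C(S)$ is a single point. It suffices to test convergence on $C^\infty$ payoffs. For a convergent barrier, the limit of the path depends on $f$ only through $S(f)$.*

**III. A bound on the growth.** In minimization, the growth of a barrier $b$ puts no restriction on its path: replacing $b$ by $e^b$ only changes the parametrization. With two players there is a restriction.

THEOREM 2. *Let $g$ be a convergent barrier, $(x_0,y_0)\in\Omega$ and $\bar y\in\operatorname{bd}B$. Put $y_t:=\bar y+t(y_0-\bar y)$ and $\gamma(t):=g(x_0,y_t)$. Then, as $t\to+0$:*

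(a) *$\gamma(2t)/\gamma(t)\to1$. In particular $\gamma(t)=o(t^{-\varepsilon})$ for every $\varepsilon>0$.*

(b) *If $g$ is separable, then $\gamma(t)-\gamma(2t)\to0$. In particular $\gamma(t)=o(\log(1/t))$.*

*The same holds for $-g$ at the boundary of $A$.*

*Proof.* (i) Let the closed ball of radius $2R$ about $x_0$ lie in $\operatorname{int}A$. By (F2) and convexity in $t$, we have $g(x,y_t)>0$ and $\partial_tg(x,y_t)<0$ on this ball for small $t$. The tangent plane of a positive concave function is positive on the same ball, so

$$|\nabla_xg(x,y_t)|\le g(x,y_t)/R\qquad\text{for }|x-x_0|\le R.\tag{2}$$

By convexity in $t$ we also have

$$\begin{aligned}\big\langle T(x,y_t),(x',\bar y)-(x,y_t)\big\rangle&=-t\,\partial_tg(x,y_t)-\langle\nabla_xg(x,y_t),x'-x\rangle\\&\ge g(x,y_t)-g(x,y_{2t})-|\nabla_xg(x,y_t)|\,|x'-x|.\end{aligned}\tag{3}$$

(ii) Suppose that (a) fails. Then $\gamma(2t_k)\le(1-2\varepsilon)\gamma(t_k)$ for some $0<\varepsilon<1/2$ and some sequence $t_k\to0$. Let $X$ be the closed ball about $x_0$ whose radius $\varrho>0$ is so small that

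$$2\varrho/R\le\varepsilon,\qquad(1-2\varepsilon)e^{2\varrho/R}\le1-\varepsilon.$$

By (2), $\log g(\cdot,y_t)$ has Lipschitz constant $1/R$ on $X$. Therefore $g(x,y_{2t_k})\le(1-\varepsilon)g(x,y_{t_k})$ for all $x\in X$ and large $k$. By (2) again, the right side of (3) is nonnegative for $t=t_k$ and all $x,x'\in X$. So every point $(x,y_{t_k})$ with $x\in X$ is admissible for $S:=X\times\{\bar y\}$. Then $C(S)=S$, contrary to Corollary 1.

(iii) If $g$ is separable, then $g(x,y_t)-g(x,y_{2t})=\gamma(t)-\gamma(2t)$, and $\nabla_xg$ does not depend on $t$. If (b) fails, the right side of (3) is again nonnegative along a sequence $t_k\to0$, for $x,x'$ in a small ball $X$. This gives the same contradiction.

The two growth estimates follow by iterating over $t=2^{-k}$, since $\gamma$ is monotone near 0. ∎

REMARK. By Theorem 1(c), if the limit relation fails on a single segment, then the path of some $C^\infty$ game clusters at every point of a solution set $X\times\{\bar y\}$, where $X$ is a ball. Part (b) is a counterpart for games of the examples in [4]. We need it for comparison with the next section.

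**IV. Convergent barriers of every slowly varying order.** Inequality (3) suggests the remedy. When one player approaches the boundary, the barrier should pull on the other with a force proportional to its own size.

THEOREM 3. *Let $\alpha$ be a convex $C^1$ function on $\operatorname{int}A$ which tends to $+\infty$ at the boundary and satisfies*

$$\limsup_{x\to\operatorname{bd}A}\ \max_{x'\in A}\ \langle\nabla\alpha(x),x'-x\rangle\le0.\tag{4}$$

*Let $\beta$ be such a function for $B$. Let $u$ and $w$ be positive, strictly concave $C^1$ functions near $A$ and $B$, respectively. Then*

$$g(x,y):=\frac{u(x)}{w(y)}\,e^{\beta(y)}-\frac{w(y)}{u(x)}\,e^{\alpha(x)}\tag{5}$$

*is a convergent barrier. If $f$ is continuous and concave-convex and $S(f)=X\times Y$ does not meet $\Omega$, the path tends to $(\arg\max_Xu,\ \arg\max_Yw)$.*

*Proof.* Write (5) as $g=g_+-g_-$. In $x$, the function $g_+$ is strictly concave and $g_-=w\,e^{\alpha-\log u}$ is convex. The variable $y$ is treated symmetrically, and the boundary behaviour is clear. So $g$ is a barrier. With $\lambda:=g_-/(g_++g_-)\in(0,1)$, differentiation gives

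$$\frac{T}{g_++g_-}=\big(\lambda\nabla\alpha-\nabla\log u,\ \ (1-\lambda)\nabla\beta-\nabla\log w\big).$$

Let points $z_k\in\Omega$ tend to $\hat z=(\hat x,\hat y)\notin\Omega$. We claim that, for each $x'\in A$,

$$\limsup_{k\to\infty}\frac{\langle-\nabla_xg(z_k),x'-x_k\rangle}{g_+(z_k)+g_-(z_k)}\le-\langle\nabla\log u(\hat x),x'-\hat x\rangle.\tag{6}$$

If $\hat x\in\operatorname{bd}A$, this follows from (4). Otherwise $\hat y\in\operatorname{bd}B$. Then $g_+(z_k)\to\infty$, while $g_-(z_k)$ and $\nabla\alpha(x_k)$ stay bounded. So $\lambda(z_k)\nabla\alpha(x_k)\to0$, and (6) follows again. The corresponding inequality holds in $y$.

Now let $S\cap\Omega=\emptyset$ and $\hat z\in C(S)$. Taking the $z_k$ admissible and adding the two inequalities, we obtain

$$\langle\nabla\log(uw)(\hat z),z'-\hat z\rangle\le0\qquad\text{for all }z'\in S.$$

So $\hat z$ is the unique maximizer on $S$ of the strictly concave function $\log u+\log w$. Theorem 1(a),(b) completes the proof. ∎

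DEFINITION 4. A *growth function* is a continuous nonincreasing function $L:(0,\infty)\to[1,\infty)$ with $L(t)\to\infty$ as $t\to+0$. It is *slowly varying* if $L(2t)/L(t)\to1$ as $t\to+0$. Let $d_A,d_B$ denote the distances to the boundaries. A barrier has *order* $L$ if, for each $(x_0,y_0)\in\Omega$, the quotients

$$-g(x,y_0)/L(d_A(x))\qquad\text{and}\qquad g(x_0,y)/L(d_B(y))$$

lie between positive constants near $\operatorname{bd}A$ and $\operatorname{bd}B$, respectively.

COROLLARY 2. *A convergent barrier of order $L$ exists if and only if, near 0, $L$ lies between two positive multiples of a slowly varying growth function.*

*Proof.* (i) For necessity, apply Theorem 2(a) with $\bar y$ a boundary point nearest to $y_0$, so that $d_B(y_t)=t\,d_B(y_0)$.

(ii) For sufficiency we may assume that $L$ is slowly varying. Put

$$\theta(t):=t\int_t^\infty\frac{\log L(s)}{s^2}\,ds,\qquad\text{so that}\qquad\theta'(t)=-\int_t^\infty\log\frac{L(t)}{L(s)}\,\frac{ds}{s^2}.$$

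The derivative is continuous, nonpositive and nondecreasing. Moreover, as $t\to+0$,

$$-t\theta'(t)=\log L(t)-\theta(t)=\int_1^\infty\log\frac{L(t)}{L(ts)}\,\frac{ds}{s^2}\longrightarrow0.\tag{7}$$

This follows by dominated convergence: $L(t)/L(2t)$ is bounded, so the last logarithm is at most a constant times $1+\log s$.

(iii) We use Lieberman's regularized distance [8]. Extend $d_A$ to the signed distance, which is concave with Lipschitz constant 1. Let $\psi$ be a $C^\infty$ probability density supported in $|\xi|\le1/2$, and put $D(x,\tau):=\int d_A(x+\tau\xi)\psi(\xi)\,d\xi$. This function is jointly concave, is smooth for $\tau>0$, and has Lipschitz constant $1/2$ in $\tau$. Hence $\tau=D(x,\tau)$ has a unique solution $\tau(x)$. It satisfies $\frac23d_A\le\tau\le2d_A$ on $A$, and it is smooth on $\operatorname{int}A$ by the implicit function theorem. It is concave, since its hypograph is the convex set $\{\tau\le D(x,\tau)\}$.

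Thus $\alpha:=\theta\circ\tau$ is convex and $C^1$. For $x'\in A$ we have $\langle\nabla\tau(x),x'-x\rangle\ge-\tau(x)$, so

$$\langle\nabla\alpha(x),x'-x\rangle\le-\tau(x)\,\theta'(\tau(x)).$$

By (7), condition (4) holds and $e^{\alpha(x)}/L(d_A(x))\to1$ at the boundary. Define $\beta$ in the same way. Then (5) is convergent and has order $L$. ∎

An example: Let $A=\{G_i\le0,\ i=1,\dots,\nu\}$ with convex $C^1$ functions $G_i$ that are negative on $\operatorname{int}A$. Take Frisch's function $a:=c-\sum\log(-G_i)$, with $c$ so large that $a\ge\nu$. Then $e^{-a/\nu}$ is a multiple of a geometric mean of concave functions, so it is concave, and its values lie in $(0,1/e]$. On that interval $\log\log(1/t)$ is convex and decreasing. Hence $\alpha:=\log a$ is convex. Concavity and positivity of $e^{-a/\nu}$ also give $\langle\nabla a(x),x'-x\rangle\le\nu$, which implies (4). With $b$ formed likewise for $B$, the barrier

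$$g(x,y)=\frac{R-|x|^2}{R-|y|^2}\,b(y)-\frac{R-|y|^2}{R-|x|^2}\,a(x)\tag{8}$$

is convergent whenever $R$ exceeds $|x|^2$ on $A$ and $|y|^2$ on $B$. In a concave-convex game without interior saddle points it selects the optimal strategies of least norm.

The weights in (8) tend uniformly to 1 as $R\to\infty$. Yet by Theorem 2(b), no separable barrier of logarithmic order is convergent, even when $A$ and $B$ are intervals. Carroll's function $-\sum1/G_i$ grows like $1/d_A$, and by Theorem 2(a) no barrier of that order is convergent, however it is coupled.

**V. Quasi-concave-convex payoffs.** We return to the full class of games in (H). The difficulty in building an example is that $f+r_ng$ must be quasi-concave-convex for every $n$, and this property is not preserved by addition.

THEOREM 4. *Let $g$ be a $C^2$ barrier with $g_{xx}$ negative definite and $g_{yy}$ positive definite on $\Omega$. Then there are a Lipschitz quasi-concave-convex function $f$ on $A\times B$ and a sequence $r_n\to+0$ such that each $f+r_ng$ is quasi-concave-convex with exactly one saddle point $(x_n,y_n)$, and $\{x_n\}$ diverges.*

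*Proof.* (i) We use a local test based on the classical second-order condition for strong pseudoconvexity,

$$\psi'[h]=0,\ h\ne0\quad\Longrightarrow\quad\psi''[h,h]>0.\tag{9}$$

Call a continuous function $p$ *regular* at $(x,y)$ if each of $p(x,\cdot)$ and $-p(\cdot,y)$ has a local $C^2$ minorant $\psi$ which touches it at the given point and satisfies (9) there. For $p\in C^2$ this is an open condition on the first and second derivatives of $p$. A positive multiple of $g$ plus a concave-convex function is regular, because convex functions have affine supports.

If $p$ is regular throughout $\Omega$, then $p(x,\cdot)$ and $-p(\cdot,y)$ have no local maximum along any line. They are therefore strictly quasi-convex. Such a $p$ has at most one saddle point, and a local saddle point of $p$ is a global one.

(ii) Let $\bar y$ and $y_t$ be as in Theorem 2, and let $J_0\subset\operatorname{int}A$ be a nondegenerate closed segment. By (F2) and convexity, $\partial_tg(x,y_t)<0$ on $J_0$ for small $t$. Let $x(t)$ maximize $g(\cdot,y_t)$ on $J_0$. By the equality in (3), $(x(t),y_t)$ is admissible for $J_0\times\{\bar y\}$. If $x(t)$ has two cluster points as $t\to+0$, Theorem 1(c) already gives the required game.

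So let $x(t)\to x^*$. Take a nondegenerate closed subsegment $J$ of $J_0$ that does not contain $x^*$, and orient it towards $x^*$. Choose affine coordinates $x=(s,\xi)$ and $y=(t,\eta)$ in which $J=\{(s,0)\mid0\le s\le1\}$ and $y_t=(t,0)$. By strict concavity there is $t_0>0$ such that

$$g_s>0>g_t\qquad\text{for }\xi=0,\ \eta=0,\ 0\le s\le1,\ 0<t\le t_0.\tag{10}$$

Steps (iii) and (iv) prove the following assertion.

*Let $s_*\in\{0,1\}$, and let $O$ be an open neighbourhood of $J\times\{\bar y\}$. There are a Lipschitz function $\Phi$ on $A\times B$, a compact set $K\subset O\cap\Omega$ and a number $\kappa>0$ such that:*

(P1) *$\Phi$ vanishes near $J\times\{\bar y\}$.*

(P2) *$\Phi$ is locally concave-convex on $\Omega\setminus K$, and $\kappa\Phi+g$ is concave-convex on $\Omega$.*

(P3) *If $z\in K$ and, near $z$, the function $q$ is concave-convex with Lipschitz constant at most $\kappa$, then $\Phi+q$ and $\Phi+g+q$ are regular at $z$.*

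(P4) *$\Phi+g$ has a local saddle point in $O\cap\Omega$ with first component $(s_*,0)$.*

(iii) We first work in the plane $\xi=0$, $\eta=0$. The plan is to cancel $g$ below one of its levels and to put a small quadratic in its place.

Choose $0<t_*\le t_0$ so that $J\times I\subset O$, where $I:=\{y_t\mid0\le t\le t_*\}$. Put $V:=\max_Jg(\cdot,y_{t_*/2})$. Choose $t_1>0$ so that $g(\cdot,y_t)>V+3$ on $J$ for $t\le2t_1$. Let $\Pi$ be the rectangle $0\le s\le1$, $2t_1\le t\le t_*$ in this plane. Take $C^\infty$ functions $\rho,\Gamma,\vartheta$ of one variable as follows:

- $\rho$ is convex, zero on $(-\infty,t_1]$, and $\rho'>0$ on $(t_1,\infty)$;
- $\Gamma'=-1$ on $(-\infty,V]$, $-1<\Gamma'<0$ on $(V,V+3)$, and $\Gamma=0$ on $[V+3,\infty)$;
- $\vartheta=1$ on $(-\infty,V+1]$, and $\vartheta=0$ on $[V+2,\infty)$.

Put

$$P:=(2-s)\rho(t),\qquad Q:=\frac2{t_*}(t-t_*)^2-(s-s_*)(t-t_*)-\frac{t_*}8(s-s_*)^2.$$

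On $\Pi$ we have $P_s<0<P_t$. On the part of $\Pi$ where $g\ge V$ we have $t\le t_*/2$ by (10), and hence $Q_s>0>Q_t$. For $\varepsilon>0$ and $0\le\lambda\le1$ define, on all of $\Omega$,

$$\Psi:=\Gamma(g)+\varepsilon\vartheta(g)(Q-P),\qquad\varphi_\lambda:=\varepsilon P+\lambda\Psi,\qquad p_\lambda:=\varphi_\lambda+g.$$

We claim that, for small $\varepsilon$ and all $\lambda$,

$$\begin{aligned}&\partial_s\varphi_\lambda<0<\partial_t\varphi_\lambda&&\text{on }\Pi,\\&\partial_sp_\lambda>0>\partial_tp_\lambda&&\text{on }\Pi\cap\{g\ge V\},\\&\partial_s^2p_\lambda<0<\partial_t^2p_\lambda&&\text{on }\Pi\cap\{g<V\}.\end{aligned}\tag{11}$$

These expressions are affine in $\lambda$, so it suffices to check $\lambda=0$ and $\lambda=1$. For $\lambda=0$ we have $\varphi_0=\varepsilon P$ and $p_0=g+\varepsilon P$, and the claim follows from (10) and the hypothesis on $g$. Let $\lambda=1$.

Where $g\ge V+2$, we have $\nabla\varphi_1=\varepsilon\nabla P+\Gamma'(g)\nabla g$, which has the signs of the first line. Where $g\le V+2$, we have $\nabla\varphi_1=\Gamma'(g)\nabla g+O(\varepsilon)$, and $\Gamma'(g)$ is negative and bounded away from 0. This proves the first line.

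Where $g\ge V+1$, we have $\nabla p_1=(1+\Gamma'(g))\nabla g+O(\varepsilon)$, and the factor is positive and bounded away from 0. Where $V\le g\le V+1$, we have $\nabla p_1=(1+\Gamma'(g))\nabla g+\varepsilon\nabla Q$, which has the required signs. This proves the second line.

Where $g<V$, the function $p_1$ equals $\varepsilon Q$ plus a constant, which proves the third line. We fix such an $\varepsilon$.

(iv) We now supply the remaining directions. Put

$$P_N:=(2-s-N|\xi|^2)\,\rho(t+N|\eta|^2),\qquad\tilde\varphi_\lambda:=\varepsilon P_N+\lambda\Psi.$$

On $\Pi$ the difference $P_N-P$ has zero gradient. Its Hessians in $x$ and in $y$ are $-2N\rho(t)|d\xi|^2$ and $2N(2-s)\rho'(t)|d\eta|^2$.

For large $N$, all $\tilde\varphi_\lambda$ and $\tilde\varphi_\lambda+g$ are regular on $\Pi$. Otherwise take $N\to\infty$, with points of $\Pi$, parameters $\lambda$ and unit vectors $h$ violating (9), and pass to a convergent subsequence. Since $\rho$ and $\rho'$ have positive lower bounds on $\Pi$, the limiting vector points along the $s$-axis or the $t$-axis. It violates (9) for some $\varphi_\lambda$ or $p_\lambda$, which contradicts (11). We fix such an $N$.

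Let $U_1\supset J$ and $U_2\supset I$ be small open neighbourhoods such that $\operatorname{cl}U_1\subset\operatorname{int}A$, $\operatorname{cl}(U_1\times U_2)\subset O$, and $2-s-N|\xi|^2>0$ on $\operatorname{cl}U_1$. By (F2) the set

$$K:=\{z\in\Omega\cap\operatorname{cl}(U_1\times U_2)\mid g(z)\le V+3\}$$

is compact. As the neighbourhoods shrink, it shrinks to a subset of $\Pi$. We may therefore assume that all $\tilde\varphi_\lambda$ and $\tilde\varphi_\lambda+g$ are regular on $K$. By compactness they remain so after the addition of any affine function of sufficiently small slope.

Choose solid ellipsoids $E_i=\{\omega_i\le0\}\subset U_i$, where the $\omega_i$ are strictly convex quadratics, such that $J\subset\operatorname{int}E_1$ and $I\subset\operatorname{int}E_2$. Let $\chi_i$ be $C^\infty$ with values in $[0,1]$ and compact support in $U_i$, and equal to 1 near $E_i$. Let $\sigma(x)\ge0$ be $C^\infty$ and equal to $2-s-N|\xi|^2$ near $\operatorname{cl}U_1$. Put

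$$\varphi:=\varepsilon\,\sigma(x)\rho(t+N|\eta|^2)+\chi_1(x)\chi_2(y)\Psi.$$

The last term has support in $K$, so $\varphi$ extends to a $C^2$ function on the whole space. Take $M$ so large that $\varphi_{xx}-M\omega_1''$ is negative definite and $\varphi_{yy}+M\omega_2''$ is positive definite on $A\times B$. Define

$$\Phi:=\varphi-M\max(\omega_1(x),0)+M\max(\omega_2(y),0).$$

Every term vanishes near $J\times\{\bar y\}$, which is (P1).

Off $K$ we have $\varphi=\varepsilon\sigma\rho$. This is convex in $y$, and it is concave in $x$ near $E_1$. Outside $E_1$, concavity of $\Phi$ in $x$ follows from the choice of $M$. Near $K$, the function $\kappa\varphi+g$ has definite partial Hessians if $\kappa$ is small. This gives (P2).

Let $(x,y)\in K$. If $y\notin E_2$, then $\Phi(x,\cdot)$ has a positive definite Hessian at $y$. If $y\in E_2$, then, up to a constant, $\Phi(x,\cdot)$ is touched from below at $y$ by $\tilde\varphi_\lambda(x,\cdot)$ with $\lambda=\chi_1(x)$. The variable $x$ is treated in the same way, with $\lambda=\chi_2(y)$. Replacing $q$ by its affine supports, we obtain (P3) for small $\kappa$.

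Near the point $((s_*,0),y_{t_*})$ we have $g<V$, so $\Phi+g$ equals $\varepsilon(Q+P_N-P)$ plus a constant. This point is critical and regular, and (P4) follows.

(v) We apply the assertion repeatedly, with $s_*$ alternately 0 and 1, and obtain $\Phi_k,K_k,\kappa_k$ and local saddle points $z_k^*$. The neighbourhood $O_k$ is chosen within distance $1/k$ of $J\times\{\bar y\}$, and so small that it misses $K_j$ and $\Phi_j$ vanishes on it for all $j<k$. The sets $K_k$ are then disjoint, and each point of $\Omega$ has a neighbourhood that meets at most one of them.

Let $\|\cdot\|$ be the sum of the maximum norm and the Lipschitz constant. Put $r_1:=1$, and choose $r_k>0$ successively so that

$$\begin{gathered}r_k\le\tfrac12r_{k-1}\min(1,\kappa_k),\qquad r_k\max_{K_{k-1}}|\nabla g|<\tfrac12\kappa_{k-1}r_{k-1},\\ r_k\|\Phi_k\|\le2^{-k}\min_{j<k}\min(\kappa_jr_j,\delta_j).\end{gathered}\tag{12}$$

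Here $\delta_j>0$ is specified below and does not depend on $r_{j+1},r_{j+2},\dots$. Put $f_l:=\sum_{k\le l}r_k\Phi_k$ for $l\le\infty$. We show that $f_l+r_ng$ is regular at each $z\in\Omega$ whenever $n\le l$.

If $z$ lies in no $K_k$ with $k\le l$, then $f_l$ is concave-convex near $z$, and we are done. Let $z\in K_k$ with $k\le l$. Near $z$ the terms of index less than $k$ vanish. Those of greater index have a concave-convex sum $q$, whose Lipschitz constant is at most $\kappa_kr_k/2$. There are three cases.

- If $n<k$, then near $z$
$$f_l+r_ng=\frac{r_k}{\kappa_k}(\kappa_k\Phi_k+g)+q+\Big(r_n-\frac{r_k}{\kappa_k}\Big)g.$$
By (P2) and (12), this is a concave-convex function plus a positive multiple of $g$.
- If $n=k$, apply (P3) to $\Phi_k+g+q/r_k$.
- If $n>k$, apply (P3) to $\Phi_k+(q+r_ng)/r_k$. By (12) the second summand has Lipschitz constant at most $\kappa_k$ near $z$.

For $l=n$ this argument uses only $r_1,\dots,r_n$. By (i) and (P4), $z_n^*$ is therefore the unique saddle point of $f_n+r_ng$. Using (F3), we choose $\delta_n$ so that after a continuous change of $f_n$ by at most $\delta_n$, every saddle point lies within $1/n$ of $z_n^*$.

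Finally put $f:=f_\infty$. This function is Lipschitz, and each $f+r_ng$ is strictly quasi-concave-convex. Letting $n\to\infty$, we see that $f$ is quasi-concave-convex on $\Omega$, and by continuity on $A\times B$. By (H) and (i), $f+r_ng$ has exactly one saddle point. It lies within $1/n$ of $z_n^*$, because $|f-f_n|\le\delta_n$. So both endpoints of $J$ are cluster points of $\{x_n\}$. ∎

REMARK. For the barriers (5), half of Theorem 3 survives. Under the hypotheses of (H), let $S(f)=X\times Y$ be disjoint from $\Omega$, and let $(\hat x,\hat y)$ be a cluster point of $\{z_n\}$. Then $\hat x=\arg\max_Xu$ or $\hat y=\arg\max_Yw$.

To see this, let $v$ be the value of the game, and suppose that $f(z_n)\le v$ along a subsequence tending to $(\hat x,\hat y)$. For $x'\in X$, quasi-concavity gives $f(\cdot,y_n)\ge f(z_n)$ on the segment from $x_n$ to $x'$. Since $x_n$ maximizes $(f+r_ng)(\cdot,y_n)$, we get $\langle-\nabla_xg(z_n),x'-x_n\rangle\ge0$. Then (6) shows that $\hat x$ maximizes $u$ on $X$. If instead $f(z_n)\ge v$ along a subsequence, the same argument applies to $\hat y$.

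**VI. A computational remark.** The coupling in (8) preserves the inequality on which the analysis of Newton's method rests. Let $A$ and $B$ lie in the unit balls, and take $R=2$, $u=2-|x|^2$, $w=2-|y|^2$. Let $a$ and $b$ be $\nu$-self-concordant barriers [12], $\nu\ge1$. Thus $a$ is convex and $C^3$, tends to $+\infty$ at the boundary, and its derivatives along every direction satisfy

$$|a'''|\le2(a'')^{3/2},\qquad(a')^2\le\nu a'',$$

and likewise for $b$. Add constants so that $a,b\ge\nu$. The second inequality says that $e^{-a/\nu}$ is concave, so the argument of the example shows that (8) is convergent.

For $h=(h_1,h_2)$ put $\|h\|_z^2:=-g_{xx}[h_1,h_1]+g_{yy}[h_2,h_2]$. Differentiate along $h_1$ and write $l:=u'/u$. Since $2|la'|\le a''/2+2l^2a$, we have

$$\Big(\frac au\Big)''=\frac{a''-2la'+2l^2a}{u}+\frac{2a|h_1|^2}{u^2}\ge\frac{a''}4+\frac{a|h_1|^2}2.$$

With $u''=-2|h_1|^2$ and the symmetric estimates in $y$, this gives

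$$4\|h\|_z^2\ge a''+b''+(a+b)|h|^2.$$

If $\|h\|_z=1$, then $|a'''|$, $|h|a''$, $|h|^2|a'|$ and $|h|^3a$ are therefore bounded by absolute constants, and the same holds for $b$. The derivatives of $u/w$ and $w/u$ up to third order are bounded as well. By Leibniz's rule,

$$|g'''(z)[h,h,h]|\le C\|h\|_z^3$$

with an absolute constant $C$. Hence a fixed multiple of (8), which has the same path up to parametrization, is a self-concordant saddle function in the sense of Nemirovski [11]. We do not derive an iteration bound here.
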